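# A short proof of the dual representation of conditional acceptability mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

A conditional acceptability mapping is a concave, monotone and predictably translation-equivariant mapping from $L_p(\mathcal F)$ to $L_p(\mathcal F_1)$, where $\mathcal F_1\subseteq\mathcal F$ and $1\le p<\infty$. Pflug and Römisch represent such mappings as infima of penalized conditional expectations. We give a short proof which quotes only the scalar Hahn–Banach theorem and the duality of $L_p$ and $L_q$. It assumes no semicontinuity, and it yields one density that attains the infimum almost surely. The penalty is allowed to take the value $-\infty$. An example shows that this correction of the original wording is necessary. We also give a brief proof of their representation of proper upper semicontinuous multi-period functionals, with two corrections to its statement.

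**Key words:** Acceptability functional, conditional risk mapping, dual representation, Hahn–Banach theorem, information monotonicity

## 1 Introduction

Multi-period risk measurement is built from mappings that evaluate a future payoff given the information available today. Their dual representations describe this evaluation as a worst case over penalized probability models. In the work of Pflug and Römisch [10], the basic result of this kind is Theorem 2.4, on which the analysis of nested functionals in that paper rests. Our aim is to simplify its proof.

Let $(\Omega,\mathcal F,\mathbb P)$ be a probability space, $\mathcal F_1\subseteq\mathcal F$ a σ-field, $1\le p<\infty$ and $\frac1p+\frac1q=1$. Following [10], we call $\mathcal A:L_p(\mathcal F)\to L_p(\mathcal F_1)$ a *conditional acceptability mapping* if, for all $X,Y\in L_p(\mathcal F)$, $W\in L_p(\mathcal F_1)$ and $\lambda\in[0,1]$,

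(CA1) $\mathcal A(Y+W)=\mathcal A(Y)+W$,

(CA2) $\mathcal A(\lambda X+(1-\lambda)Y)\ge\lambda\mathcal A(X)+(1-\lambda)\mathcal A(Y)$,

(CA3) $\mathcal A(X)\le\mathcal A(Y)$ whenever $X\le Y$.

Several proofs of the representation, under somewhat different hypotheses, are available.

- Pflug and Römisch [10] first establish a localization property. They then apply the Fenchel–Moreau theorem on each event of $\mathcal F_1$, show that the conjugates are σ-additive in the event, and obtain the penalty as a Radon–Nikodym derivative.
- Detlefsen and Scandolo [7] treat bounded variables. They apply the static representation to $\mathbb E\mathcal A$ and use directed families to interchange expectations and essential suprema (see also [2], and [1] for $L_p$).
- Treviño-Aguilar [12] combines separation with an exhaustion argument, and proves that continuity is automatic for mappings with integrable values.
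- Filipović, Kupper and Vogelpoth [8] give the closest and most economical argument known to us. For continuous mappings they obtain operator-valued subgradients from Zowe's theorem [13], and identify these operators as weighted conditional expectations. Kovacevic [9] also works with lattice-valued supergradients.

The proof below needs no vector-valued convex analysis, no biconjugation and no directed families. We take one linear minorant of the expected increment of $\mathcal A$. A single inequality, (4) below, then shows that its density satisfies the required inequality conditionally on $\mathcal F_1$.

The ingredients have precedents. Passing to $\mathbb E\mathcal A$ comes from [7]. Inequality (4) is one half of the usual localization argument for bounded variables (see [6] and [10, Proposition 2.2]). Lemma 2.1 is the Namioka–Klee argument as used in [4, 12]. Attainment and automatic continuity are known from [8] and [12], respectively. Our contribution is the short route to the result.

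We quote two facts for the main proof.

- *Hahn–Banach theorem.* If $f$ is a real-valued convex function on a real vector space and $f(0)=0$, there is a linear functional $\ell\le f$ [3, Theorem 5.53].
- *Duality.* Every continuous linear functional on $L_p(\mathcal F)$ has the form $H\mapsto\mathbb E(HZ)$ with $Z\in L_q(\mathcal F)$.

Relations between random variables hold almost surely. The symbol $\mathbf{inf}$ denotes the essential infimum, $\mathbf{min}$ indicates that it is attained, and $0\cdot(\pm\infty)=0$.

Section 2 contains the main proof and compares the statement with the wording in [10]. Section 3 treats the other representation theorem of that paper, [10, Theorem 3.3].

## 2 Representation of conditional acceptability mappings

For a conditional acceptability mapping $\mathcal A$, put

$$\mathcal Z=\{Z\in L_q(\mathcal F): Z\ge0,\ \mathbb E(Z|\mathcal F_1)=1\},$$

$$\theta(Z)=\mathbf{inf}\{\mathbb E(XZ|\mathcal F_1)-\mathcal A(X):X\in L_p(\mathcal F)\}\qquad(Z\in L_q(\mathcal F)).\tag{1}$$

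The set $\mathcal Z$ is closed and convex. The mapping $\theta$ is concave, being an infimum of affine mappings. Its values are $\mathcal F_1$-measurable and satisfy $-\infty\le\theta(Z)\le-\mathcal A(0)$, so their expectations are defined.

**Lemma 2.1** *Every convex nondecreasing function $f:L_p(\mathcal F)\to\mathbb R$ is upper semicontinuous.*

**Proof.** Otherwise there are $\varepsilon>0$, $H$ and $H_n$ with $\|H_n-H\|_p\le4^{-n}$ and $f(H_n)\ge f(H)+\varepsilon$. Then $U=\sum_{n\ge1}2^n|H_n-H|$ belongs to $L_p(\mathcal F)$, and

$$f(H_n)\le f(H+2^{-n}U)\le f(H)+2^{-n}\big(f(H+U)-f(H)\big).$$

For large $n$ this is a contradiction. □

**Theorem 2.2 (Representation)** *Let $\mathcal A$ be a conditional acceptability mapping. For every $Y\in L_p(\mathcal F)$ and $B\in\mathcal F_1$,*

$$\mathcal A(Y)=\mathbf{min}\{\mathbb E(YZ|\mathcal F_1)-\theta(Z):Z\in\mathcal Z\},\tag{2}$$

$$\mathbb E(\mathcal A(Y)\mathbb 1_B)=\min\{\mathbb E(YZ\mathbb 1_B)-\mathbb E(\theta(Z)\mathbb 1_B):Z\in\mathcal Z\}.\tag{3}$$

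*One density $Z^Y\in\mathcal Z$ attains (2) and, for all $B$, (3). It satisfies $\theta(Z^Y)\in L_p(\mathcal F_1)$.*

**Proof.** Fix $Y$ and consider the increment

$$D(H)=\mathcal A(Y)-\mathcal A(Y-H).$$

It is convex and nondecreasing, $D(0)=0$, and $D(H+W)=D(H)+W$ for $W\in L_p(\mathcal F_1)$. By Hahn–Banach there is a linear functional $\ell\le\mathbb ED$ on $L_p(\mathcal F)$. Since $\ell(H)\le\mathbb ED(H)\le0$ for $H\le0$, it is nondecreasing, and hence continuous by Lemma 2.1 and linearity. Thus $\ell(H)=\mathbb E(HZ)$ with $0\le Z\in L_q(\mathcal F)$.

Let $B\in\mathcal F_1$ and $|H|\le K$ for a constant $K$. Since $H\mathbb 1_B$ lies below both $H+K\mathbb 1_{B^c}$ and $K\mathbb 1_B$,

$$D(H\mathbb 1_B)\le\min\{D(H)+K\mathbb 1_{B^c},\,K\mathbb 1_B\}\le D(H)\mathbb 1_B.\tag{4}$$

Therefore

$$\mathbb E(HZ\mathbb 1_B)=\ell(H\mathbb 1_B)\le\mathbb E(D(H)\mathbb 1_B)$$

for bounded $H$. The left side is continuous in $H$, and the right side is upper semicontinuous by Lemma 2.1. As bounded variables are dense, the inequality holds for all $H\in L_p(\mathcal F)$. Since $B$ is arbitrary,

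$$\mathbb E(HZ|\mathcal F_1)\le D(H)\qquad(H\in L_p(\mathcal F)).\tag{5}$$

Taking $H=\pm1$ gives $Z\in\mathcal Z$. Taking $H=Y-X$ shows that the infimum in (1) is attained at $X=Y$, that is,

$$\mathcal A(Y)=\mathbb E(YZ|\mathcal F_1)-\theta(Z).$$

For every other element of $\mathcal Z$ the same relation holds with "$\le$", by (1). This proves (2) with $Z^Y=Z$, and integration over $B$ gives (3). Finally, $H=\pm Y$ in (5) gives $-D(-Y)\le\mathbb E(YZ|\mathcal F_1)\le D(Y)$, whence $\theta(Z)\in L_p(\mathcal F_1)$. □

Theorem 2.2 gives both formulas of [10, Theorem 2.4], with a closed convex set of densities and a concave penalty, and without the hypothesis of upper semicontinuity made there. The wording in [10] also declares the penalty to be $L_q(\mathcal F_1)$-valued. This clause is false in general, however the set and the penalty are chosen.

**Example 2.3** *(The range of the penalty)*

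(a) Let $\Omega=\{1,2\}$ carry the uniform distribution, let $\mathcal F_1$ be trivial, and put

$$\mathcal A(Y)=Y(1)+g(Y(2)-Y(1)),\qquad g(s)=\begin{cases}s,&s\le0,\\ \log(1+s),&s>0.\end{cases}$$

Since $g$ is concave and $0\le g'\le1$, this is a continuous conditional acceptability mapping. Suppose it had a representation over a closed set of densities with a finite penalty. The densities are $(2-2a,2a)$, with $a$ in a nonempty closed set $I\subseteq[0,1]$. Taking $Y=(0,s)$ gives

$$g(s)=\inf_{a\in I}\{as-\vartheta(a)\}$$

for some $\vartheta:I\to\mathbb R$. From $g(0)=0$ we get $\vartheta\le0$, so $g(s)\ge s\min I$ for $s\ge0$. The logarithmic growth of $g$ forces $0\in I$. But then $g\le-\vartheta(0)$, although $g$ is unbounded above.

(b) Let $p<2$, $\mathcal F_1=\mathcal F$ and $\mathcal A(Y)=Y+W$, where $W\in L_p\setminus L_q$. The only density is $Z=1$, and its penalty must be $-W\notin L_q$.

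These examples show that an $L_q$-valued penalty requires giving up closedness and imposing some integrability on $\mathcal A(0)$. With these two changes the clause can be recovered. Representations with bounded penalties, for normalized mappings, appear in [12].

**Corollary 2.4** *Assume $\mathcal A(0)\in L_q(\mathcal F_1)$, which holds if $p\ge2$ or $\mathcal A(0)=0$. Then (2) and (3) remain valid as infima over the convex set $\mathcal Z'=\{Z\in\mathcal Z:\theta(Z)\in L_q(\mathcal F_1)\}$.*

**Proof.** The set is convex because $\theta$ is concave and bounded above by $-\mathcal A(0)$. Let $Z^Y$ and $Z^0$ be the minimizers for $Y$ and for $0$, so that $\theta(Z^0)=-\mathcal A(0)$. Put $B_n=\{\theta(Z^Y)\ge-n\}$ and $Z_n=Z^Y\mathbb 1_{B_n}+Z^0\mathbb 1_{B_n^c}\in\mathcal Z$. By (1),

$$\theta(Z^Y)\mathbb 1_{B_n}-\mathcal A(0)\mathbb 1_{B_n^c}\le\theta(Z_n)\le-\mathcal A(0).$$

Hence $Z_n\in\mathcal Z'$ and

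$$0\le\mathbb E(YZ_n|\mathcal F_1)-\theta(Z_n)-\mathcal A(Y)\le\big(\mathbb E(YZ^0|\mathcal F_1)+\mathcal A(0)-\mathcal A(Y)\big)\mathbb 1_{B_n^c}.$$

The right side tends to zero almost surely and in $L_1$. □

## 3 Information and the multi-period representation

Let $\mathcal Y=L_p(\mathcal F)^T$ and $\mathcal Y^*=L_q(\mathcal F)^T$, ordered componentwise and paired by $\langle Z,Y\rangle=\sum_{t=1}^T\mathbb E(Z_tY_t)$. For each filtration $\mathfrak F$ let $\mathcal W(\mathfrak F)\subseteq\mathcal Y$ be a linear subspace, and let $\pi$ be a price functional which is linear on each of these subspaces.

A *multi-period acceptability functional* assigns to each $\mathfrak F$ a concave nondecreasing function $\mathcal A(\cdot\,;\mathfrak F)$ on $\mathcal Y$ such that

$$\mathcal A(Y+W;\mathfrak F)=\mathcal A(Y;\mathfrak F)+\pi(W)\qquad(W\in\mathcal W(\mathfrak F)).\tag{6}$$

This function must be *proper*, that is, never $+\infty$ and not identically $-\infty$. A functional is *information monotone* if its values do not decrease when $\mathfrak F$ is enlarged, and *information antitone* if they do not increase. Put

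$$\mathcal A^+(Z;\mathfrak F)=\inf_{Y\in\mathcal Y}\{\langle Z,Y\rangle-\mathcal A(Y;\mathfrak F)\},$$

$$\mathcal S(\mathfrak F)=\{Z\in\mathcal Y^*:Z\ge0,\ \langle Z,\cdot\rangle=\pi\text{ on }\mathcal W(\mathfrak F)\}.$$

Here the value $-\infty$ is permitted, and supergradients need not exist. Like [10], we therefore use the Fenchel–Moreau theorem [11, Theorem 5]: a proper concave upper semicontinuous function on $\mathcal Y$ satisfies

$$\mathcal A(Y)=\inf_{Z\in\mathcal Y^*}\{\langle Z,Y\rangle-\mathcal A^+(Z)\}.$$

The remaining argument is standard convex analysis. One translation in the conjugate yields both constraints, replacing the two separate arguments in [10].

**Theorem 3.1** *Consider the formula*

$$\mathcal A(Y;\mathfrak F)=\inf\{\langle Z,Y\rangle-\theta(Z;\mathfrak F):Z\in\mathcal S(\mathfrak F)\}.\tag{7}$$

*(i) Every upper semicontinuous multi-period acceptability functional satisfies (7) with $\theta=\mathcal A^+$.*

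*(ii) If a proper functional $\mathcal A$ satisfies (7) for some proper $\theta$, it is an upper semicontinuous multi-period acceptability functional. It is information monotone if $\theta$ is information antitone and $\mathcal W(\mathfrak F)$ increases with $\mathfrak F$.*

**Proof.** (i) Fix $\mathfrak F$ and omit it from the notation. Properness gives $\mathcal A^+<+\infty$, so only those $Z$ with finite $\mathcal A^+(Z)$ contribute to the Fenchel–Moreau formula. For $H\ge0$ and $W\in\mathcal W$ we have $\mathcal A(Y+H+W)\ge\mathcal A(Y)+\pi(W)$. Replacing $Y$ by $Y+H+W$ in the definition of $\mathcal A^+$ therefore gives

$$\mathcal A^+(Z)\le\mathcal A^+(Z)+\langle Z,H+W\rangle-\pi(W).$$

Cancel $\mathcal A^+(Z)$. The choice $W=0$ yields $Z\ge0$, and the choices $H=0$, $\pm W$ yield $\langle Z,W\rangle=\pi(W)$. Thus $Z\in\mathcal S$.

(ii) Each finite term in (7) is affine, continuous and nondecreasing in $Y$, and satisfies (6). The infimum is therefore concave, upper semicontinuous and nondecreasing, and satisfies (6). Under the last two hypotheses, enlarging $\mathfrak F$ shrinks $\mathcal S(\mathfrak F)$ and does not decrease any term. □

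**Remark 3.2** The statement differs from [10, Theorem 3.3] in two places, and both changes are necessary.

First, properness of $\mathcal A$ does not follow from that of $\theta$. If $\pi\ne0$ on $\mathcal W(\mathfrak F)$ and $\theta$ is finite only at $Z=0$, then (7) gives $\mathcal A\equiv+\infty$.

Second, in the setting of (i), growth of $\mathcal W(\mathfrak F)$ alone does not imply information monotonicity. Take $T=2$ on a uniform two-point space, $\mathcal W(\mathfrak F)=\mathbb R\times L_p(\mathcal F_1)$, $\pi(W)=\mathbb E(W_1+W_2)$ and

$$\mathcal A(Y;\mathfrak F)=\mathbb E(Y_1+Y_2)-c(\mathfrak F),$$

where $c=0$ if $\mathcal F_1$ is trivial and $c=1$ otherwise. All hypotheses of (i) hold and $\mathcal W(\mathfrak F)$ increases with $\mathfrak F$, but $\mathcal A(0;\mathfrak F)$ decreases. The correct criterion is that of [10, Remark 3.2]: an upper semicontinuous multi-period acceptability functional is information monotone exactly when $\mathcal A^+$ is information antitone. The two implications follow from the definition of $\mathcal A^+$ and from the Fenchel–Moreau formula. For background on conjugates of functions on Banach spaces, see [5].
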